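# Rarely Corrupted Coordinates Control the Second Descent of Linear Denoisers: A Sharp Limit to Noise Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonthalia and Nadakuditi computed the generalization error of the least squares denoiser for rank 1 data. Their formula is stated for all white, rotationally bi-invariant, full rank training noise with a Marchenko–Pastur spectrum. We determine how far this universality extends among noises with i.i.d. symmetric entries whose law may depend on the dimension $M$. We take generically oriented rank 1 data and $N$ samples with $N/M\to\gamma>1$. The noise entries have variance $1/M$, and their nonzero squares lie between $M^{-K}$ and $K/\log M$. For every such noise, we derive an error formula that is asymptotically exact in probability. It depends on the noise only through the total energy received by each coordinate, and it gives a necessary and sufficient condition for the Gaussian formula to hold. For impulse noise that corrupts each entry with probability $p$, the condition is $Np-\log M\to\infty$. Sparse noise can therefore put a peak at the coupon collector threshold $N=(\log M)/p$. We also construct noises whose error curve, on a logarithmic scale, has any prescribed smooth shape over any bounded range of $\gamma>1$. After a random rotation, they meet all the assumptions of the original theorem, which therefore needs a further hypothesis.

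## 1 Introduction

When a denoiser is trained on clean data, the training noise is a design choice. Sonthalia & Nadakuditi (2023), henceforth SN, studied this choice for a linear denoiser and rank 1 data. They found a peak in the error when the number of samples $N$ equals the dimension $M$, followed by a second descent. In their formula the level of the noise matters and its distribution does not. This raises the question of how large the class of noises can be. In particular, the corruptions used in pretraining often affect only some of the coordinates (Vincent et al., 2010).

We answer this question for a class of i.i.d. noises that runs from dense noise down to order $\log M$ corrupted entries per sample. Every noise in the class has the same covariance and limiting spectrum as Gaussian noise. What can differ is that a vanishing fraction of the coordinates may, by chance, receive very little noise over the whole training set. Least squares relies on these coordinates, which are as noisy as any other at test time. We show that this effect accounts for the entire leading-order departure from the Gaussian formula.

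**Contributions.** The results below concern rank 1 data with $N/M\to\gamma>1$. They hold in probability under the assumptions of Section 3.

1. We derive the asymptotic error for every noise in the class (Theorem 1), and characterize when the formula of SN is correct (Corollary 1).
2. For impulse noise, we find the sharp threshold for that formula, the error below the threshold, and the limit law at the threshold (Corollary 2).
3. We show that the law of a single noise entry can give the curve any smooth shape on a logarithmic scale, over any bounded range of $\gamma$ (Theorem 2).

### 1.1 Related work

Kausik et al. (2024) extended SN to any fixed rank under the same noise assumptions. Ghane et al. (2026) analyzed linear denoisers with general data and noise covariances. In our setting the noise covariance is always $I/M$.

Several mechanisms are known to create or move peaks. They include anisotropy (Nakkiran et al., 2021), feature distributions designed one coordinate at a time (Chen et al., 2021), regularization and the alignment of targets with singular vectors (Li & Sonthalia, 2024), and zero patterns in over-parameterized designs (Huang et al., 2026). Theorem 2 is closest in aim to Chen et al. Here, however, the entries are identically distributed, the sample size varies, and the model is under-parameterized.

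For a fixed entry law of finite variance, the smallest singular value of a tall matrix converges to the edge of the spectrum (Tikhomirov, 2015). Our examples therefore need laws that depend on $M$. For sparse square matrices, zero rows and columns govern invertibility near density $(\log M)/M$ (Basak & Rudelson, 2021). Dumitriu & Zhu (2024) bound the extreme singular values of sparse rectangular matrices. We need the leading-order behavior of the inverse Gram matrix, including when outlying eigenvalues dominate it. Our starting point is the familiar link between this inverse and row-to-span distances (Rudelson & Vershynin, 2009; Tao & Vu, 2010). The algebraic formula for the denoiser is due to SN, following Meyer (1973).

## 2 Problem Set Up

The clean training matrix is $\theta uv^T$, where $u\in\mathbb R^M$ and $v\in\mathbb R^N$ are unit vectors and $\theta>0$. Given a noise matrix $A\in\mathbb R^{M\times N}$, the least squares denoiser is

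$$W=\theta uv^T(\theta uv^T+A)^\dagger=:uw^T.$$

Test points lie on the line spanned by $u$ and have mean squared norm $\hat\theta_{tst}^2$. The test noise is independent and centered, with covariance $I/M$. Put $\rho=M\hat\theta_{tst}^2$. Given the training set, the mean squared test error $R$ satisfies

$$MR=\rho(1-u^Tw)^2+\|w\|^2. \tag{1}$$

Let $c=M/N$. For $c<1$, put $m_c=c/(1-c)$. The prediction for $MR$ in Theorem 1 of SN can be rearranged as

$$\mathcal R_0=\rho(1-\alpha_0)^2+\alpha_0^2+m_c\alpha_0,\qquad \alpha_0=\frac{c\theta^2}{1+c\theta^2}. \tag{2}$$

## 3 Theoretical Problem Assumptions

### 3.1 Assumptions about the data

**Assumption 1.** *The vectors $u,v$ are uniform on their unit spheres, and $u,v,A$ are independent. The parameters $\theta$ and $\hat\theta_{tst}$ are deterministic and may depend on $M$, with $\hat\theta_{tst}=O(1)$.*

Equivalently, $u,v$ are fixed and the noise is $O_1AO_2$, with $O_1,O_2$ independent Haar orthogonal matrices. This is how SN construct bi-invariant noise.

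### 3.2 Assumptions about the noise

**Assumption 2.** *The entries of $A$ are i.i.d. and symmetric, with variance $1/M$. Their law may depend on $M$. For a constant $K$, almost surely either $A_{11}=0$ or*

$$M^{-K}\le A_{11}^2\le K/\log M.$$

The upper bound implies Lindeberg's condition. Hence $AA^T$ has the same limiting spectrum as for Gaussian noise (Bai & Silverstein, 2010, Theorem 3.10). Gaussian noise itself reduces to this case. With probability tending to one, all its squared entries lie in such a range, and the change of variance caused by conditioning can be absorbed into $\theta$.

### 3.3 Assumption about the dimensions

**Assumption 3.** *As $M\to\infty$, we have $N/M\to\gamma\in(1,\infty)$.*

## 4 Theoretical Results and Consequences

Let $a_j$ be the $j$th row of $A$. We call $e_j=\|a_j\|^2$ the *energy* of coordinate $j$, and we write $Z=\{j:e_j=0\}$. If $Z$ is empty, define

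$$\sigma=\theta^2\sum_j\frac{u_j^2}{e_j},\qquad \alpha=\frac{\sigma}{1+\sigma},\qquad \kappa=\frac{\sum_j u_j^2/e_j^2}{\big(\sum_j u_j^2/e_j\big)^2}.$$

Otherwise, set $\alpha=1$ and $\kappa=1/\sum_{j\in Z}u_j^2$.

**Theorem 1.** *Under Assumptions 1–3,*

$$MR=\mathcal R+o_P(1+\mathcal R),\qquad \mathcal R=\rho(1-\alpha)^2+\kappa\alpha^2+m_c\alpha. \tag{3}$$

Replacing every $e_j$ by its mean $1/c$ recovers Equation 2. In general $\kappa\ge1$. It is the squared norm of the inverse-variance weights one would use if coordinate $j$ really had noise variance proportional to $e_j$.

### 4.1 Noise Distributions

**Corollary 1** (Proof in Appendix A.1). *Under Assumptions 1–3, the following are equivalent.*

1. *$MR=\mathcal R_0+o_P(1+\mathcal R_0)$ for all choices of $\theta$ and $\hat\theta_{tst}$.*
2. *This holds for $\theta^2=N$ and $\hat\theta_{tst}=1$.*
3. *$\frac1M\sum_j(1/e_j-c)^2\to0$ in probability, where $1/0=\infty$.*

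### 4.2 Insights and Phenomena

#### 4.2.1 A peak at the coupon collector threshold

*Impulse noise* has entries $\pm(pM)^{-1/2}$ with probability $p/2$ each, and $0$ otherwise. It is an additive form of salt-and-pepper noise.

**Corollary 2** (Proof in Appendix A.2). *Under Assumptions 1 and 3, take impulse noise with $p\ge b(\log M)/M$ for a constant $b>0$. Suppose $Np-\log M\to s\in[-\infty,\infty]$.*

1. *The conditions of Corollary 1 hold if and only if $s=+\infty$.*
2. *If $s=-\infty$, then $MR=(1+o_P(1))\exp(Np)$ for every choice of $\theta$.*
3. *If $s$ is finite and $\theta\to\infty$, then $R$ converges in law to the following variable. Draw $D$ from the Poisson law with mean $\exp(-s)$. Return $0$ if $D=0$, and $1/\chi^2_D$ otherwise.*

For example, take $p=b(\log M)/M$ with $b<1$, and $\theta^2=N$. For $1<\gamma<1/b$, the error is $M^{b\gamma-1+o_P(1)}$, so it grows with the amount of data. Near $N=M/b$, it is of order one with positive probability. For $\gamma>1/b$, it returns to the Gaussian value, which is of order $1/M$.

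#### 4.2.2 Error curves of any shape

**Theorem 2** (Proof in Appendix A.3). *Let $\Gamma>1$ and $\varphi\in C^2[1,\Gamma]$. For every sufficiently small $\epsilon>0$, there are entry laws satisfying Assumption 2 that have densities, do not depend on $N$, and have the following property. Under Assumption 1, if $\theta\ge1$ and $N/M\to\gamma\in(1,\Gamma]$, then*

$$\frac{\log(MR)}{\log M}\longrightarrow\frac{\log2}{2\Gamma}+\epsilon\varphi(\gamma)>0\qquad\text{in probability.}$$

Thus the limiting curve can increase throughout, or have any finite number of peaks at prescribed locations.

For these laws, $O_1AO_2$ has centered, uncorrelated entries of variance $1/M$. It is bi-invariant, has full rank almost surely, and obeys the Marchenko–Pastur law. So it satisfies Assumptions 2 and 3 of SN. At $\theta^2=N$, their theorem predicts $M\,\mathbb ER=O(1)$, whereas Theorem 2 forces polynomial growth. The under-parameterized case of their theorem, and of its extension by Kausik et al., therefore needs a further hypothesis. The issue is that weak convergence of the spectrum does not control its negative moments. Our examples have unbounded kurtosis, so they do not contradict the formula for Gaussian noise or for a fixed entry law.

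#### 4.2.3 The noise level and the first ascent

For every $\alpha$, we have $\mathcal R\ge\rho\kappa/(\rho+\kappa)$. At a constant test SNR, $\rho$ is of order $M$. Hence no choice of training noise level lowers the exponents in Theorem 2.

In contrast, the over-parameterized side is rigid.

**Proposition 1** (Proof in Appendix A.4). *Suppose Assumption 1 holds, $\theta^2/N$ is bounded away from zero, and $c$ has a limit in $(1,\infty)$. Let $A$ be any random matrix with full column rank and $\mathbb E\|A\|_F^2=N$. Then $MR=c/(c-1)+o_P(1)$.*

## 5 Proof of Theorem 1

The supporting statements in this section are proved in Appendix B.

We write w.h.p. for probability tending to one. A claim made *on* an event is required only on that event. The notation $U\asymp_PV$ means that both ratios are $O_P(1)$. For a fixed matrix $T$ and fixed $x_j\ge0$, not all zero,

$$\mathbb E\,u^TTu=\frac{\operatorname{Tr}T}{M},\qquad \operatorname{Var}(u^TTu)\le\frac{2\|T\|_F^2}{M^2},\qquad \sum_ju_j^2x_j\asymp_P\frac1M\sum_jx_j. \tag{4}$$

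The last relation is uniform in $x$. Its upper bound is Markov's inequality. For its lower bound, write $u$ as a normalized Gaussian vector $z$, and use $(\sum p_jz_j^2)^{-1/4}\le\sum p_j|z_j|^{-1/2}$ for probability weights $p_j$. The same facts hold for $v$.

Let $\mathcal M$ be the $\sigma$-field generated by the sorted absolute values in each row. Given $\mathcal M$, we generate the rows by applying independent uniform signed permutations to these lists. For a vector $x$, let $e^{[k]}(x)$ be its squared norm after the $k$ entries of largest magnitude are removed. Put $e_j^{[k]}=e^{[k]}(a_j)$.

### 5.1 Step 1: Express $w$ through the noise

Let $P$ be the projection onto the orthogonal complement of the rows of $A$. When $AA^T$ is invertible, let $G=(AA^T)^{-1}$.

**Lemma 1.** *If $AA^T$ is singular, then almost surely $w=s/\|s\|^2$, where $s$ is the projection of $u$ onto $\ker A^T$. Otherwise, put $h=GAv$, $\beta=1+\theta h^Tu$ and $\tau=\beta^2+\theta^2\|Pv\|^2u^TGu$. Then*

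$$w=\frac{\theta\beta}{\tau}h+\frac{\theta^2\|Pv\|^2}{\tau}Gu,\qquad 1-u^Tw=\frac\beta\tau. \tag{5}$$

### 5.2 Step 2: Bound the distance from a row to the others

Let $P_j$ project onto the orthogonal complement of the rows other than $a_j$, and put $d_j=\|P_ja_j\|^2$. When $G$ exists, $G_{jj}=1/d_j$.

**Lemma 2.** *For every $\eta>0$, there is $\delta\in(0,1)$ such that w.h.p.:*

1. *all but $M^{1-\delta}$ rows have $d_j>0$ and $|e_j-1/c|\le\eta$;*
2. *all but $M^{1-\delta}$ diagonal entries of $P$ are at least $1-c-\eta$.*

Call this event $\mathcal G$. Since $P_j\succeq P$, it implies the event $\mathcal G_j$ that $P_j$ satisfies (2) and $\operatorname{Tr}P_j\le N-M+1+M^{1-\delta}$. Note that $\mathcal G_j$ does not involve row $j$.

**Lemma 3.** *Let $Q$ be an orthogonal projection in $\mathbb R^n$, and let $\omega\in(0,1]$.*

*(a) Let $x$ be a uniform signed permutation, within a set $J$ of size at least two, of a fixed vector supported on $J$. Suppose that at most a fraction $f$ of the $i\in J$ have $Q_{ii}<\omega$. Then for fixed $y$ and $\eta\in(0,1]$,*

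$$\Pr\big(\|Q(x+y)\|^2<(\omega-3\eta)\|x\|^2\big)\le\frac f\eta+\frac5{\eta^2|J|}.$$

*(b) Fix $\omega$ and $\epsilon\in(0,1/4)$, and let $m=\lceil3/\epsilon\rceil$. Suppose that $M\le n\le N$ and that at most $M^{1-\epsilon}$ diagonal entries of $Q$ are below $\omega$. If $x$ is a uniform signed permutation of a fixed vector in $\mathbb R^n$, then for large $M$,*

$$\Pr\big(\|Qx\|^2<M^{-2\epsilon}e^{[m]}(x)\big)\le M^{-2}.$$

### 5.3 Step 3: Turn distances into a matrix inequality

The usual bound $\|G\|\le\operatorname{Tr}G$ loses a factor of $M$. The next lemma reduces the loss to an arbitrarily small power of $M$.

**Lemma 4.** *Let $x_1,\dots,x_M$ be independent random vectors with $\|x_j\|\le1$ and $\mathbb Ex_jx_j^T\preceq I/M$. For $\Lambda\ge1$, let $\mathcal E$ be the event that each vector has squared distance at least $1/\Lambda$ from the span of the others. Let $H$ be their inverse Gram matrix on $\mathcal E$. Then for every integer $q\ge1$,*

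$$\mathbb E[\operatorname{Tr}H^q;\mathcal E]\le M(8\Lambda)^{q^2}.$$

Rows dominated by a few entries can be nearly parallel, so we trim such entries before applying Lemma 4. Trimming creates few additional rows of low energy.

**Lemma 5.** *For fixed $k$ and $\epsilon>0$, w.h.p. the following holds for all $t\ge0$:*

$$\#\{j:e_j^{[k]}\le t\}\le M^\epsilon\big(1+\#\{j:e_j\le4t\}\big).$$

**Proposition 2.** *For every $\epsilon_0>0$, there are $\mathcal M$-measurable numbers $\ell_j>0$ such that, w.h.p. on $\{Z=\emptyset\}$,*

$$AA^T\succeq\operatorname{diag}(\ell_j),\qquad \sum_j\ell_j^{-r}\le M^{\epsilon_0}\sum_je_j^{-r}\quad(r=1,2).$$

### 5.4 Step 4: Estimate the inverse

In this step we work on $\{Z=\emptyset\}$. Let $G^\circ$ be $G$ with its diagonal set to zero, and put

$$g_j=\frac1{(1-c)e_j},\qquad \Sigma_r=\sum_jg_j^r,\qquad \bar g=\frac{\Sigma_1}M,\qquad \bar\kappa=\frac{\Sigma_2}{M\bar g^2}.$$

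By Equation 4, $\sum_ju_j^2g_j\asymp_P\bar g$ and $\kappa\asymp_P\bar\kappa$.

**Lemma 6.** *(a) For $r=1,2$, we have $\sum_j|G_{jj}-g_j|^r=o_P(\Sigma_r)$.*

*(b) For every $\eta>0$, there is $U\ge0$ with $\mathbb E[U\mid\mathcal M]\le(1+\eta)Mm_c\bar g^2$ such that w.h.p. $\|G^\circ\|_F^2\le U+o_P(\Sigma_2)$.*

**Lemma 7.** *(a) We have $u^TGu=(1+o_P(1))\sum_ju_j^2g_j$ and*

$$\|Gu-\operatorname{diag}(g_j)u\|^2=O_P(\bar g^2)+o_P(\bar\kappa\bar g^2).$$

*(b) Fix $L$. On $\{\bar\kappa\le L\}$, both $\bar g$ and $u^TGu$ equal $m_c+o_P(1)$. Moreover, $\|G\|_F^2=O_P(M)$ and*

$$\|Gu\|^2/(u^TGu)^2=\kappa+m_c+o_P(1).$$

### 5.5 Step 5: Assemble the error

**The case $Z=\emptyset$.** By Proposition 2, $G$ exists w.h.p. Equation 4 gives $\|Pv\|^2=1-c+o_P(1)$. So Lemma 7(a) gives $\theta^2\|Pv\|^2u^TGu=(1+o_P(1))\sigma$.

Averaging over $v$, we have $\mathbb E_v(h^Tu)^2=u^TGu/N$ and $\mathbb E_v\|h\|^2=\operatorname{Tr}G/N$. Hence

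$$\beta=1+O_P(\sqrt{\sigma/M}),\qquad \tau=(1+o_P(1))(1+\sigma),\qquad \theta\|h\|=O_P(\sqrt\sigma).$$

For the bias, these estimates give

$$\sqrt\rho\,\beta/\tau=(1+o_P(1))\sqrt\rho\,(1-\alpha)+O_P\Big(\sqrt{\rho/M}\,\frac{\sqrt\sigma}{1+\sigma}\Big).$$

If $\sigma\ge\sqrt M$, the last term is $o_P(1)$ because $\rho=O(M)$. Otherwise, it is negligible relative to the first term. This yields the bias in Equation 3.

For the variance, Equation 5 becomes

$$w=(1+o_P(1))\frac{\theta h}{1+\sigma}+(1+o_P(1))\,\alpha\frac{Gu}{u^TGu}+o_P(1), \tag{6}$$

where the last error is in norm.

On $\{\bar\kappa\le L\}$, Lemmas 6 and 7 and Equation 4 give $\|h\|^2=cm_c+o_P(1)$ and $\sigma=(c+o_P(1))\theta^2$. Also,

$$\mathbb E_v(h^TGu)^2=u^TG^3u/N\le\|G\|_F\|Gu\|^2/N=o_P(1).$$

The two vectors in Equation 6 are therefore asymptotically orthogonal, and

$$\|w\|^2=\alpha(1-\alpha)m_c+\alpha^2(\kappa+m_c)+o_P(1)=\kappa\alpha^2+m_c\alpha+o_P(1).$$

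This holds for each fixed $L$, so it also holds for some deterministic $L_M\to\infty$.

On $\{\bar\kappa>L_M\}$, we have $\kappa\to\infty$ in probability. By Lemma 7(a), the second vector in Equation 6 has squared norm $(1+o_P(1))\kappa\alpha^2$. The first has squared norm $O_P(\alpha)$. Since $\alpha\le(1+\kappa\alpha^2)/\sqrt\kappa$, both this and $m_c\alpha$ are $o_P(1+\kappa\alpha^2)$. Equation 3 follows.

**The case $Z\ne\emptyset$.** By Lemma 1, $MR=1/\|s\|^2$. Write $\ker A^T=\mathbb R^Z\oplus V$, where $V$ is supported on the nonzero rows with $d_j=0$.

Apply Lemma 2 with a small $\eta$. Take $\epsilon<\min(\delta,1/4)$ and $m=\lceil3/\epsilon\rceil$. Lemma 3(b), applied on each $\mathcal G_j$, shows that w.h.p. every row with $e_j^{[m]}>0$ has $d_j>0$. By Lemma 5, at most $2M^\epsilon|Z|$ rows have $e_j^{[m]}=0$. For each of these that is nonzero, Lemma 3(a) gives $\Pr(\mathcal G,\ d_j=0\mid\mathcal M)=O(M^{-\delta})$.

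Thus $\dim V=o_P(|Z|)$, and Equation 4 gives $\|s\|^2=(1+o_P(1))/\kappa$. Finally, $|Z|=o_P(M)$, so $\kappa\to\infty$ and the term $m_c\alpha$ is negligible. ∎

## 6 Conclusion

Within the class studied here, the second descent depends on the lower tail of the coordinate energies. Neither the covariance of the noise nor its limiting spectrum records this tail. The Gaussian formula holds exactly when the inverse energies are asymptotically constant in mean square. Outside that condition, the curve can have essentially any shape. The results are asymptotic and concern convergence in probability. Higher rank data, asymmetric noise, and multiplicative masking are not covered.

## A Proofs of the Consequences

### A.1 Proof of Corollary 1

Put $\mu=\sum_ju_j^2/e_j$. Under (3), Equation 4 gives $\sum_ju_j^2(1/e_j-c)^2\to0$. So $\mu=c+o_P(1)$ and $\kappa=1+o_P(1)$, and Theorem 1 gives (1). Clearly (1) implies (2).

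Now assume (2). By Lemma 2(1), the rows with $e_j=1/c+o(1)$ carry all but $o_P(1)$ of the mass of $u$. Hence $1-\alpha=O_P(1/M)$. Comparing Equations 2 and 3 gives $\kappa\to1$, and in particular $Z=\emptyset$ w.h.p. We have

$$\kappa-1=\sum_ju_j^2\Big(\frac1{\mu e_j}-1\Big)^2.$$

Restricting this sum to the rows just mentioned shows that $\mu=c+o_P(1)$. The full sum then gives $\sum_ju_j^2(1/e_j-c)^2\to0$. Equation 4 yields (3). ∎

### A.2 Proof of Corollary 2

Assumption 2 holds, and $pMe_j$ is binomial with parameters $N,p$. By Chernoff's bound,

$$\mathbb E[e_j^{-2};\,0<e_j<1/(2c)]\le(pM)^2\exp(-Np/8)\to0.$$

Since $e_j-1/c\to0$ in probability, it follows that $\mathbb E[(1/e_j-c)^2;\,e_j>0]\to0$. So on $\{Z=\emptyset\}$, condition (3) holds and the error is given by Equation 2.

The size $|Z|$ is binomial with parameters $M$ and $(1-p)^N$. If $s=+\infty$, it is zero w.h.p. Otherwise, $p=O((\log M)/M)$ and $(1-p)^N\sim\exp(-Np)$.

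If $s=-\infty$, then $|Z|=(1+o_P(1))M\exp(-Np)\to\infty$ and $\kappa=(1+o_P(1))M/|Z|$. If $s$ is finite, then $|Z|$ converges in law to $D$. Given $|Z|=d\ge1$, the variable $M\sum_{j\in Z}u_j^2$ converges in law to $\chi_d^2$. Theorem 1 now gives all three claims. ∎

### A.3 Proof of Theorem 2

**The construction.** Extend $\varphi$ to a $C^2$ function on $[1,\infty)$ with bounded support. For $t\in[1/2,\Gamma]$, define

$$F(t)=1+\frac{\log(\Gamma/t)}{4\Gamma}+\frac\epsilon2\sum_{n\ge1}\varphi(2^nt).$$

For small $\epsilon$, we have $F\ge3/4$, $F''>0$ and $0<-F'<1/\Gamma$. The sum telescopes, so

$$2F(\gamma/2)-2F(\gamma)=\frac{\log2}{2\Gamma}+\epsilon\varphi(\gamma)>0. \tag{7}$$

Let $y_0=-F'(\Gamma)$. Take a continuous nondecreasing function $\psi$ equal to $0$ on $[0,y_0/2]$ and to $1$ on $[y_0,1]$. For $y\in[0,1]$, set

$$\Psi(y)=\psi(y)\min_{1/2\le t\le\Gamma}\{F(t)+ty\}.$$

For $y>1$, set $\Psi(y)=\Psi(1)+\min(y-1,1)$. Then $\Psi$ is continuous, bounded and nondecreasing. For $y\le1$, we have $\Psi(y)-ty\le F(t)$. By convexity, equality holds at $y=-F'(t)\in[y_0,1/\Gamma)$.

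Let $\zeta$ be exponential with rate $(\log M)/M$. Let $\xi$ be independent and uniform on $[-2,-1]\cup[1,2]$. Define

$$A_{11}=\lambda_M\,\xi\,M^{-\Psi(\zeta)/2},$$

where $\lambda_M$ makes the variance $1/M$. Since $\mathbb EM^{-\Psi(\zeta)}$ is of order $(\log M)/M$, the factor $\lambda_M^2$ is of order $1/\log M$. So Assumption 2 holds, and the law has a density.

**The energies.** Let $\zeta_j$ be the smallest of the $N$ exponential variables in row $j$. Then $\Pr(\zeta_j\ge y)=M^{-yN/M}$.

With high probability, every $\zeta_j$ is at most $1$, and every row has at most $\log^2M$ variables below $2$. The remaining entries contribute $O(M^{-\Psi(1)})$ to its energy. Therefore $e_j=M^{-\Psi(\zeta_j)+o(1)}$, uniformly in $j$.

For fixed $y<1/\gamma$, the number of rows with $\zeta_j\ge y$ is $M^{1-\gamma y+o_P(1)}$. For fixed $y>1/\gamma$, it is zero w.h.p. Applying this on finite grids and using the continuity of $\Psi$, we get, for $r=1,2$,

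$$\log_M\Big(\frac1M\sum_je_j^{-r}\Big)\to\max_{0\le y\le1/\gamma}\{r\Psi(y)-\gamma y\}=rF(\gamma/r).$$

By Equation 4, $\log_M\kappa$ converges to the quantity in Equation 7. Also $\sigma\ge M^{3/4-o_P(1)}$, so $\alpha\to1$ and $\rho(1-\alpha)^2\to0$. Theorem 1 completes the proof. ∎

### A.4 Proof of Proposition 1

Let $h=(A^\dagger)^Tv$, and let $s$ be the projection of $u$ onto $\ker A^T$. Put $t=\theta\|h\|$, $\beta=1+\theta h^Tu$ and $\tau=\beta^2+t^2\|s\|^2$. The algebraic identity in Proposition 2 of SN reads $w=(\theta\beta h+t^2s)/\tau$. Since $h\perp s$, we have $\|w\|^2=t^2/\tau$ and $1-u^Tw=\beta/\tau$.

Now $1=h^TAv\le\|h\|\|Av\|$ and $\mathbb E\|Av\|^2=1$. Hence $1/t=O_P(M^{-1/2})$. By Equation 4, $\beta=O_P(t/\sqrt M)$ and $\|s\|^2=1-1/c+o_P(1)$. Thus $\|w\|^2=c/(c-1)+o_P(1)$, and the bias term in Equation 1 is $O_P(t^{-2})$. ∎

## B Proofs for Section 5

### B.1 Step 1

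*Proof of Lemma 1.* Let $Y=\theta uv^T+A$. Almost surely, $v$ is not in the row space of $A$. The equation $Y^Tw=\theta v$ is then equivalent to $A^Tw=0$ and $u^Tw=1$. In the singular case $s\neq0$ almost surely, and the solution of least norm is $s/\|s\|^2$.

In the invertible case, Equation 5 is Proposition 2 and Lemma 2 of SN. To check it, note that $Y$ has full row rank and that the normal equations are

$$AA^Tw=\theta(1-u^Tw)Av+\big(\theta^2(1-u^Tw)-\theta v^TA^Tw\big)u.$$

The stated $w$ has $1-u^Tw=\beta/\tau$ and $v^TA^Tw=\theta(\beta-\|Pv\|^2)/\tau$, so it solves them. ∎

### B.2 Step 2

*Proof of Lemma 2.* Fix a small $\eta_1>0$, and condition on $P_j$. The diagonal part of $d_j=a_j^TP_ja_j$ has mean at least $(N-M)/M=1/m_c$. Its summands are independent and bounded by $K/\log M$, and its variance is $O(1/\log M)$. The off-diagonal part is centered, with variance at most $2N/M^2$. By the inequalities of Bernstein and Chebyshev, there is $\delta\in(0,1/8)$ such that

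$$\Pr(d_j<1/m_c-\eta_1)\le M^{-4\delta}.$$

The same estimate holds after one column is deleted. Decreasing $\delta$ if needed, Bernstein's inequality gives the same bound for the events $|e_j-1/c|>\eta_1$ and $\|\xi_i\|^2>1+\eta_1$, where $\xi_i$ is column $i$. Markov's inequality gives (1).

For (2), put $\lambda=M^{-2\delta}$ and $P^\lambda=\lambda(A^TA+\lambda I)^{-1}\succeq P$. The Schur complement formula gives $[(AA^T+\lambda I)^{-1}]_{jj}\le1/(d_j+\lambda)$. Therefore

$$\mathbb E\operatorname{Tr}(P^\lambda-P)\le\lambda\,\mathbb E\operatorname{Tr}(AA^T+\lambda I)^{-1}=O(M^{1-2\delta}). \tag{8}$$

Next, $1/P^\lambda_{ii}=1+\xi_i^TH\xi_i$, where $H=(AA^T-\xi_i\xi_i^T+\lambda I)^{-1}$ is independent of $\xi_i$. We split this quadratic form into three parts.

- The diagonal terms with $H_{ll}\le(1/m_c-\eta_1)^{-1}$ contribute at most $m_c+O(\eta_1)$ when $\|\xi_i\|^2\le1+\eta_1$.
- The other diagonal terms have expected sum at most $M^{-4\delta}/\lambda=M^{-2\delta}$.
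- The off-diagonal part is centered, with variance at most $2/(M\lambda^2)$.

So $P^\lambda_{ii}\ge1-c-O(\eta_1)$ with probability $1-O(M^{-2\delta})$. Take $\eta_1$ small relative to $\eta$. Together with Equation 8, this shows that the expected number of $i$ with $P_{ii}<1-c-\eta$ is $O(M^{1-2\delta})$. Markov's inequality gives (2). ∎

*Proof of Lemma 3.* (a) We may take $\|x\|=1$. Let $\hat y=Qy/\|Qy\|$, or $\hat y=0$ if $Qy=0$. Completing the square gives

$$\|Q(x+y)\|^2\ge\omega-\sum_{i:Q_{ii}<\omega}x_i^2+\sum_{i\ne l}Q_{il}x_ix_l-(x^T\hat y)^2.$$

The first sum has mean at most $f$, and $(x^T\hat y)^2$ has mean at most $1/|J|$. The middle sum has second moment at most $2/(|J|-1)$, because $\sum_lQ_{il}^2\le1$ and $\mathbb Ex_i^2x_l^2\le1/(|J|(|J|-1))$. Apply Markov's inequality to each of the three terms at level $\eta$.

(b) Let $L=\lfloor M^{1-\epsilon}\rfloor$. Deal the $mL$ largest entries cyclically into $m$ groups, in decreasing order of magnitude. Writing $x_{(i)}$ for the sorted entries, each group has energy at least

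$$\sum_{t=1}^Lx_{(tm)}^2\ge\frac1m\sum_{i=m+1}^{m(L+1)}x_{(i)}^2\ge\frac Ln\,e^{[m]}(x).$$

Let $J_b$ be the set of positions of group $b$. Let $Q_b$ project onto the vectors in the range of $Q$ that vanish on the positions of all the other groups. Then $Q-Q_b$ is a projection of rank at most $mL$. So at most $M^{1-\epsilon}+2mL/\omega$ diagonal entries of $Q_b$ are below $\omega/2$.

Given the positions of the other groups, $J_b$ is a uniform $L$-subset of the remaining positions. By Hoeffding's inequality for sampling without replacement, the fraction of $i\in J_b$ with $(Q_b)_{ii}<\omega/2$ is $O(M^{-\epsilon})$, except with probability $\exp(-2LM^{-2\epsilon})$.

Condition on sets $J_1,\dots,J_m$ with this property, and on all entries outside them. Each $Q_bx$ now depends only on the arrangement and signs within group $b$, so these vectors are independent. By (a), each satisfies

$$\|Q_bx\|^2\ge\frac{\omega L}{4n}e^{[m]}(x)\ge M^{-2\epsilon}e^{[m]}(x),$$

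except with probability $O(M^{-\epsilon})$. All $m$ bounds fail with probability $O(M^{-3})$. Since $\|Qx\|\ge\|Q_bx\|$ for every $b$, the claim follows. ∎

### B.3 Step 3

*Proof of Lemma 4.* We use induction on $q$, proving the bound for all families of at most $M$ such vectors. On $\mathcal E$ we have $H_{jj}\le\Lambda$, which settles $q=1$.

Let $q\ge2$ and fix $j$. Let $X$ have the other vectors as rows, and put $H'=(XX^T)^{-1}$ and $T=X^TH'^2X$. Block inversion gives

$$H=H'+H_{jj}zz^T. \tag{9}$$

Here $H'$ is padded with zeros, $z_j=1$, and the other coordinates of $z$ are $-H'Xx_j$. In particular, column $j$ of $H$ is $H_{jj}z$. For integers $s\ge0$,

$$z^TH'^sz=\mathbf 1_{s=0}+x_j^TT^{s+1}x_j.$$

Let $\nu$ be the spectral measure of $T$ at $x_j$, plus a unit mass at $1$. Its total mass is at most $2$. By Hölder's inequality, for $s+1\le q-1$,

$$z^TH'^sz\le\int t^{s+1}d\nu\le2\big(1+x_j^TT^{q-1}x_j\big)^{(s+1)/(q-1)}.$$

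Expand $(H^q)_{jj}=H_{jj}^2\,z^TH^{q-2}z$ using Equation 9. There are $2^{q-2}$ terms. Each is a power of $H_{jj}$ of degree at most $q$, times a product $\prod_iz^TH'^{s_i}z$ with $\sum_i(s_i+1)=q-1$. Hence, on $\mathcal E$,

$$(H^q)_{jj}\le(4\Lambda)^q\big(1+x_j^TT^{q-1}x_j\big).$$

The event $\mathcal E$ implies the corresponding event $\mathcal E'$ for the other vectors, and $(\mathcal E',T)$ is independent of $x_j$. Also $\operatorname{Tr}T^{q-1}=\operatorname{Tr}H'^{q-1}$. Therefore

$$\mathbb E[(H^q)_{jj};\mathcal E]\le(4\Lambda)^q\big(1+(8\Lambda)^{(q-1)^2}\big)\le(8\Lambda)^{q^2}.$$

Summing over $j$ completes the induction. ∎

*Proof of Lemma 5.* Let $n=\lfloor N/\log M\rfloor$. Let $\pi$ and $\pi'$ be the probabilities that a sum of $N-n$ and of $n$ squared entries, respectively, is at most $t$.

An independent uniform $n$-subset of the columns contains the $k$ largest entries of a row with probability at least $(2\log M)^{-k}$. Thus $\Pr(e_j^{[k]}\le t)\le(2\log M)^k\pi$.

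By independence, $\pi\le(\pi')^{(\log M)/2}$ and $\pi\pi'\le\Pr(e_j\le2t)$. If $\pi'<\exp(-8)$, the first bound gives $\pi\le M^{-4}$. Otherwise, we use the second. In both cases,

$$\Pr(e_j^{[k]}\le t)\le(2\log M)^k\big(\exp(8)\Pr(e_j\le2t)+M^{-4}\big).$$

Put $\mu=M\Pr(e_j\le2t)$. By the inequalities of Markov and Chernoff, except with probability $O(M^{-\epsilon/3})$,

$$\#\{j:e_j^{[k]}\le t\}\le M^{\epsilon/2}(1+\mu)\le M^\epsilon\big(1+\#\{j:e_j\le2t\}\big).$$

All nonzero energies, trimmed or not, lie in $[M^{-K},N]$. Take a union bound over $t=0$ and the $O(\log M)$ powers of two in $[M^{-K},2N]$. Monotonicity gives the claim for all $t$. ∎

*Proof of Proposition 2.* Let $\omega=(1-1/\gamma)/2$, and take $\delta$ from Lemma 2 with $\eta=\omega/2$. Choose an integer $q$, and then $\epsilon<\min(\delta/2,1/4)$, so that $4/q+7q\epsilon<\epsilon_0$. Put

$$m=\lceil3/\epsilon\rceil,\qquad k=m\lceil(K+2)/\epsilon\rceil,\qquad e_{\min}=\min_je_j>0.$$

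We use Lemma 5 with this $k$ and exponent $\epsilon/2$.

**Trimming.** Call row $j$ *rare* if $e_j^{[k]}\le e_{\min}/5$. By Lemma 5, w.h.p. there are at most $M^{\epsilon/2}$ rare rows. Set $k_j=0$ for these rows.

For any other row, $M^{-K}\le e_j^{[k]}\le e_j<M^2$. So there is a least $k_j\in\{0,m,\dots,k-m\}$ such that

$$e_j^{[k_j+m]}\ge M^{-\epsilon}e_j^{[k_j]}.$$

For every row, put $e_j'=e_j^{[k_j]}$. For $t>e_{\min}/5$, Lemma 5 gives

$$\#\{j:e_j^{[k]}\le t\}\le2M^{\epsilon/2}\,\#\{j:e_j\le5t\}.$$

Integrating against $rt^{-r-1}dt$ and adding the rare rows, we get

$$\sum_j(e_j')^{-r}\le51M^{\epsilon/2}\sum_je_j^{-r}\qquad(r=1,2). \tag{10}$$

If $k_j>0$, then $(1-M^{-\epsilon})e_j\le mK/\log M$. By Lemma 2(1), w.h.p. at most $M^{1-\delta}$ rows have this property. Let $J$ be the set of columns containing a trimmed entry of some row. Then $|J|\le kM^{1-\delta}$.

**Distances.** Condition on $\mathcal M$ and on the positions of the trimmed entries. Let $x_j$ be $a_j/\sqrt{e_j'}$ with the coordinates in $J$ set to zero. These vectors are independent. They satisfy $\|x_j\|\le1$ and $\mathbb Ex_jx_j^T\preceq I/(N-k)\preceq I/M$.

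The squared distance from $x_j$ to the span of the others is $\|Q_ja_j\|^2/e_j'$. Here $Q_j$ projects onto the vectors in the range of $P_j$ that vanish on $J$. The projection $P_j-Q_j$ has rank at most $|J|$. So on $\mathcal G_j$, only $O(M^{1-\delta})$ diagonal entries of $Q_j$ are below $\omega/2$.

The untrimmed part of row $j$ is a uniform signed permutation on $N-k_j$ coordinates. It is independent of $Q_j$, which vanishes on the other $k_j$ coordinates. For a row that is not rare, Lemma 3(b) bounds the squared distance below by $M^{-3\epsilon}$, except with probability $M^{-2}$. For a rare row, Lemma 3(a) bounds it below by $\omega/4$, except with probability $O(M^{-\delta})$. A union bound shows that the event $\mathcal E$ of Lemma 4 holds w.h.p. with $\Lambda=M^{3\epsilon}$.

**The inequality.** By Lemma 4 and Markov's inequality, w.h.p. the inverse Gram matrix of the $x_j$ has norm at most $B=M^{2/q}(8M^{3\epsilon})^q$. Deleting columns can only decrease $AA^T$ in the positive semidefinite order. Hence $AA^T\succeq\operatorname{diag}(e_j')/B$. Take $\ell_j=e_j'/B$ and apply Equation 10. ∎

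### B.4 Step 4

*Proof of Lemma 6.* Fix $\eta\in(0,1/2)$. Let $\mathcal B$ be the set of rows with $d_jg_j<1-\eta$. Use Lemma 2 with a tolerance that is small relative to $\eta$. Lemma 3(a) then gives

$$\Pr(j\in\mathcal B\mid\mathcal M,\text{ other rows})=O(M^{-\delta})\quad\text{on }\mathcal G_j. \tag{11}$$

**Rows in $\mathcal B$.** Apply Proposition 2 with $\epsilon_0=\delta/4$. The $\ell_j$ are $\mathcal M$-measurable, so Equation 11 gives

$$\sum_{j\in\mathcal B}\ell_j^{-r}=O_P(M^{-3\delta/4}\Sigma_r).$$

The matrix with entries $\hat G_{jl}=\sqrt{\ell_j\ell_l}\,G_{jl}$ satisfies $0\preceq\hat G\preceq I$. Thus $\sum_{j\in\mathcal B}G_{jj}=o_P(\Sigma_1)$. The symmetric matrix with entries $(\hat G_{jl})^2$ has row sums at most one, so its norm is at most one. Therefore

$$\sum_{j\in\mathcal B}\sum_lG_{jl}^2\le\Big(\sum_{j\in\mathcal B}\ell_j^{-2}\Big)^{1/2}\Big(\sum_l\ell_l^{-2}\Big)^{1/2}=o_P(\Sigma_2). \tag{12}$$

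Since $G_{jj}>g_j$ on $\mathcal B$, these rows are negligible in both (a) and (b).

**Other rows, part (a).** Condition as in Equation 11. The mean of $d_jg_j$ is $\operatorname{Tr}P_j/(N-M)\le1+o(1)$. Together with Equation 11, this gives $\mathbb E|d_jg_j-1|\le2\eta+o(1)$.

For $j\notin\mathcal B$, we have $1/2\le d_jg_j\le1/(1-c)$. So $|G_{jj}-g_j|^r\le Cg_j^r|d_jg_j-1|$, with $C$ independent of $\eta$. On $\mathcal G$, the sum over these rows has conditional mean at most $C(2\eta+o(1))\Sigma_r$. Since $\eta$ is arbitrary, (a) follows.

**Other rows, part (b).** Let $A_{(j)}$ be $A$ without row $j$. Put $G_{(j)}=(A_{(j)}A_{(j)}^T)^{-1}$ and $T_j=A_{(j)}^TG_{(j)}^2A_{(j)}$. Block inversion, as in Equation 9, gives

$$\sum_{l\ne j}G_{jl}^2=G_{jj}^2\,a_j^TT_ja_j,\qquad \operatorname{Tr}T_j=\operatorname{Tr}G_{(j)}\le\operatorname{Tr}G.$$

Define

$$U=(1-\eta)^{-2}\sum_jg_j^2\,a_j^TT_ja_j\,\mathbf 1\{\operatorname{Tr}T_j\le(1+\eta)\Sigma_1\},$$

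where a term is zero if $G_{(j)}$ does not exist. By (a), w.h.p. all the indicators equal one. With Equation 12, this gives $\|G^\circ\|_F^2\le U+o_P(\Sigma_2)$.

Finally, $\mathbb E[a_ja_j^T\mid\mathcal M]=e_jI/N$, so

$$\mathbb E[U\mid\mathcal M]\le\frac{1+\eta}{(1-\eta)^2}\cdot\frac{\Sigma_1^2}{N-M}=\frac{1+\eta}{(1-\eta)^2}Mm_c\bar g^2.$$

Renaming $\eta$ proves (b). ∎

*Proof of Lemma 7.* (a) By Lemma 6(a) and Equation 4,

$$\sum_ju_j^2|G_{jj}-g_j|=o_P(\bar g),\qquad \sum_ju_j^2(G_{jj}-g_j)^2=o_P(\bar\kappa\bar g^2). \tag{13}$$

Lemma 6(b) gives $\|G^\circ\|_F^2=O_P(M\bar g^2)+o_P(\Sigma_2)$. Since $\Sigma_2\le M^2\bar g^2$, Equation 4 yields $u^TG^\circ u=O_P(\|G^\circ\|_F/M)=o_P(\bar g)$. It also yields $\|G^\circ u\|^2=O_P(\|G^\circ\|_F^2/M)$. Both claims follow.

(b) By Lemma 2(1), all but $o_P(M)$ rows have $g_j=m_c+o(1)$. By Cauchy–Schwarz and $\bar\kappa\le L$, the other rows contribute $o_P(\Sigma_1)$ to $\Sigma_1$. Hence $\bar g=m_c+o_P(1)$ and $\Sigma_2=O_P(M)$. Equation 4, part (a) and Lemma 6 now give $u^TGu=m_c+o_P(1)$ and $\|G\|_F^2=O_P(M)$.

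By Lemma 6(a), $G^\circ$ differs from $G-m_cI$ by a matrix of rank $o_P(M)$ plus a matrix of norm $o_P(1)$. Its spectral distribution therefore converges to the law of $1/\lambda-m_c$, where $\lambda$ follows the limiting spectrum of $AA^T$. This Marchenko–Pastur law has

$$\mathbb E\lambda^{-1}=m_c,\qquad \mathbb E\lambda^{-2}=c^2/(1-c)^3,$$

so $1/\lambda-m_c$ has second moment $m_c^3$. Discarding one eigenvalue does not change the weak limit. Thus

$$\frac{\|G^\circ\|_F^2-\|G^\circ\|^2}{M}\ge m_c^3-o_P(1). \tag{14}$$

It follows that the variable $U/M$ of Lemma 6(b) is at least $m_c^3-o_P(1)$. Its conditional mean is at most $(1+\eta)m_c^3+o_P(1)$. So it exceeds $m_c^3+\sqrt\eta$ with probability $O(\sqrt\eta)+o(1)$. Since $\eta$ is arbitrary, $\|G^\circ\|_F^2/M=m_c^3+o_P(1)$. Equation 14 then gives $\|G^\circ\|^2=o_P(M)$.

Both $(G^\circ)^2$ and $\operatorname{diag}(g_j)G^\circ$ therefore have Frobenius norm $o_P(M)$, and the second has trace zero. By Equations 4 and 13,

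$$\|Gu\|^2=\sum_ju_j^2g_j^2+m_c^3+o_P(1).$$

Dividing by $(u^TGu)^2$ completes the proof. ∎
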